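# On predictive density estimation for location and scale models with interval constraints: when does truncating the prior always help?

Claude

*Autonomous unpublished manuscript*

SUMMARY

For independent Gamma variables $X$ and $Y$ whose common scale parameter lies in an interval, truncating the non-informative prior to that interval is known to lower the Kullback-Leibler risk of the Bayes predictive density for $Y$. We ask which of the two Gamma assumptions is responsible. We consider general location or scale models with independent $X$ and $Y$, under mild integrability conditions and with finite equivariant risk. We show that truncation improves on the minimum risk equivariant predictive density, for every interval and every law of $X$, if and only if the densities of $Y$ satisfy
$$\int q_{\theta_1}q_{\theta_3}/q_{\theta_2}\le 1\qquad\text{whenever }\theta_1<\theta_2<\theta_3 .$$
The condition holds for location families with a log-concave survival function or cdf, and also for all Student and Pearson type IV families. It fails for some contaminated normal laws and some mixtures of two exponentials. Under the condition, the risk is largest at the endpoints of the interval. The two endpoint risks are equal with or without it. Finally, the Gamma property that a two-sided truncation dominates a one-sided truncation does depend on $X$: whenever $Y$ has a positive density, it fails for some law of $X$.

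AMS subject classifications: 62C10, 62C20, 62F15, 62F30

Keywords and phrases: Bayes estimator; Dominance; Gamma; Increasing failure rate; Kullback-Leibler loss; Minimax; Predictive density; Restricted parameter space; Student; Truncated prior.

## 1 Introduction

A known bound on a parameter ought to help in prediction. The simplest Bayesian use of such a bound is to keep the non-informative prior and discard its mass outside the restricted parameter space. It is not evident that this lowers the frequentist risk throughout that space.

L'Moudden, Marchand, Kortbi and Strawderman (2017, Theorem 3.1) proved that it does for $X\sim\mathrm{Ga}(\alpha_1,\beta)$ and $Y\sim\mathrm{Ga}(\alpha_2,\beta)$, with $\beta$ in any interval. Their proof needs both variables to be Gamma, since it uses the sufficiency of $X+Y$ and the star ordering between the laws of $X$ and $X+Y$. In contrast, they note in their Remark 5.1 that their variance expansion result does not require $X$ to be Gamma. This suggests the question answered here: *is the benefit of truncation also a property of the predicted variable alone, and if so, which laws have it?*

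We work with the model
$$X=U+\theta\mathbf 1\in\mathbb R^n,\qquad Y=V+\theta\in\mathbb R, \tag{1}$$
where $\mathbf 1=(1,\dots,1)$, and $U$ and $V$ are independent with known Lebesgue densities $p$ and $q$. The coordinates of $U$ may be dependent. Scale models for positive variables reduce to (1) on taking logarithms, with $\theta=\log\beta$. This leaves the loss unchanged and turns the prior $d\beta/\beta$ into $d\theta$. With $q_\theta(y)=q(y-\theta)$, the Kullback-Leibler risk of a predictive density $\hat q$ is
$$R(\theta,\hat q)=E_\theta\log\frac{q_\theta(Y)}{\hat q(Y;X)} .$$

The parameter lies in a closed interval $C$ with endpoints $-\infty\le a<b\le\infty$. We write $C=[a,b]$, with infinite endpoints understood to be excluded. Let $\hat q_C$ be the Bayes predictive density for the uniform prior on $C$. Then $\hat q_0=\hat q_{\mathbb R}$ is the minimum risk equivariant (MRE) predictive density, and we denote its constant risk by $R_0$.

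We assume throughout that
$$E\log^+q(V)<\infty,\qquad E\log(1+|V|)<\infty, \tag{2}$$
and we let $\mathcal P$ be the class of all densities $p$, in any dimension $n$, for which $R_0<\infty$. Comparing $\hat q_0$ with a Cauchy density centred at $X_1$ shows that $\mathcal P$ contains every $p$ with $E\log(1+|U_1|)<\infty$. This is the only use of (2).

We say that $q$ satisfies the **three-point condition** if
$$B(s,t):=\int_{\mathbb R}\frac{q(y+s)\,q(y-t)}{q(y)}\,dy\le1\qquad\text{for all }s,t>0, \tag{T}$$
where $0/0=0$ and $v/0=\infty$ for $v>0$. Equivalently, $\int q_{\theta_1}q_{\theta_3}/q_{\theta_2}\le1$ for $\theta_1<\theta_2<\theta_3$, and this form applies directly to scale families. For positive $q$, it says that the likelihood ratios of an alternative on the left and an alternative on the right have nonpositive covariance.

Our findings are as follows.

- **(A)** A representation of the risk of $\hat q_C$ through posterior probabilities, valid for all $p$ and $q$ (Theorem 2.1). It shows that the risks at the two endpoints of a bounded interval are equal, however asymmetric the model.

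- **(B)** A characterization (Theorems 3.1 and 3.2): $\hat q_C$ dominates $\hat q_0$ on $C$, for every interval $C\neq\mathbb R$ and every $p\in\mathcal P$, if and only if (T) holds. On a half-line, (T) is also equivalent to the minimaxity of $\hat q_C$ for every $p\in\mathcal P$.

- **(C)** Under (T), the maximum risk of $\hat q_C$ is attained at the finite endpoints of $C$ and is nondecreasing in the length of $C$ (Theorem 3.1).

- **(D)** Condition (T) holds when the survival function or the cdf of $V$ is log-concave, and for all Pearson type IV laws, including Student and Cauchy (Theorem 4.1).

- **(E)** For every positive $q$ and every bounded $[a,b]$, there is a $p\in\mathcal P$ for which $\hat q_{[a,b]}$ does not dominate $\hat q_{[a,\infty)}$ (Theorem 5.1).

Besides L'Moudden et al. (2017), the closest work is that of Kubokawa et al. (2013). They established the minimaxity of $\hat q_0$ under one-sided restrictions in location and scale families, and its domination by $\hat q_C$ under such restrictions with monotone likelihood ratio assumptions. For bounded intervals, the predictive dominance results that we know of concern specific families. These include the normal results of Fourdrinier et al. (2011), which build on Hartigan (2004), and of Marchand and Sadeghkhani (2018). Hamura (2021) studies truncated priors for the binomial model, and Marchand and Strawderman (2005) treat point estimation of a restricted location parameter. Komaki (2026) and Li and Komaki (2026) settle admissibility questions for unrestricted Gamma models. To our knowledge, no necessary and sufficient condition has been given before, even for half-lines.

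## 2 Bayes predictive densities and their risk

Let $D$ stand for either $X$ or $(X,Y)$. In both cases $D=W+\theta\mathbf 1$, where $W$ has a density $f$. Set $f_\tau(d)=f(d-\tau\mathbf 1)$ and
$$m_C(d)=\int_Cf_\tau(d)\,d\tau,\qquad \Pi_C(A\mid d)=\frac{m_{A\cap C}(d)}{m_C(d)} .$$
Thus $\Pi_C$ is the posterior for the uniform prior on $C$. The Bayes predictive density is (Aitchison, 1975)
$$\hat q_C(y;x)=\int q_\tau(y)\,\Pi_C(d\tau\mid x)=\frac{m_C(x,y)}{m_C(x)}=\hat q_0(y;x)\,\frac{\Pi_{\mathbb R}(C\mid x,y)}{\Pi_{\mathbb R}(C\mid x)} . \tag{3}$$

**Lemma 2.1.** *Let $\theta\in C=[a,b]$.*

**(a)** *$0<m_C(D)<\infty$ almost surely under $P_\theta$.*

**(b)** *If $a$ is finite, $\Pi_{\mathbb R}([a,\infty)\mid D)$ is uniform on $(0,1)$ under $P_a$.*

**(c)** *If $a$ is finite, the logarithm below is integrable and*
$$E\log\frac{m_C(W+\theta\mathbf 1)}{m_C(W+a\mathbf 1)}=E_a\,\Pi_C([a,\theta]\mid D)-E_b\,\Pi_C([a,\theta]\mid D),$$
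*where the last term is omitted if $b=\infty$.*

**Proof.** Let $Z$ be the vector of differences $D_i-D_1$, $i\ge2$. Then $m_{\mathbb R}(D)$ is the density of $Z$ evaluated at $Z$ (and equals 1 for scalar $D$), so it is almost surely positive and finite. Let $H_Z$ be the conditional cdf of $W_1$ given $Z$, which is continuous. Under $P_\theta$,
$$m_C(D)/m_{\mathbb R}(D)=H_Z(W_1+\theta-a)-H_Z(W_1+\theta-b).$$
Almost surely, $W_1$ lies in no nondegenerate closed interval on which $H_Z$ is constant. This gives **(a)**. Part **(b)** is the probability integral transform.

For **(c)**, the function $\tau\mapsto m_C(W+\tau\mathbf 1)=\int_{\tau-b}^{\tau-a}f(W+v\mathbf 1)\,dv$ is almost surely absolutely continuous. Its derivative is $(f_a-f_b)(W+\tau\mathbf 1)$, where $f_\infty=0$. Hence, for $\varepsilon>0$,
$$\log\frac{\varepsilon+m_C(W+\theta\mathbf 1)}{\varepsilon+m_C(W+a\mathbf 1)}=I_{a,\varepsilon}-I_{b,\varepsilon},\qquad I_{c,\varepsilon}=\int_a^\theta\frac{f_c(W+\tau\mathbf 1)}{\varepsilon+m_C(W+\tau\mathbf 1)}\,d\tau .$$
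For a finite endpoint $c$, Tonelli's theorem gives
$$E\,I_{c,\varepsilon}=\int_a^\theta\!\!\int\frac{f_c(z)f_\tau(z)}{\varepsilon+m_C(z)}\,dz\,d\tau=E_c\,\frac{m_{[a,\theta]}(D)}{\varepsilon+m_C(D)} .$$
As $\varepsilon\downarrow0$, $I_{c,\varepsilon}$ therefore increases to a variable with mean $E_c\Pi_C([a,\theta]\mid D)\le1$. The logarithm converges almost surely by (a), and the result follows. □

For $\theta\in C$, define
$$\begin{aligned}\delta_a(\theta)&=E_a\big[\Pi_C([\theta,b]\mid X)-\Pi_C([\theta,b]\mid X,Y)\big],\\ \delta_b(\theta)&=E_b\big[\Pi_C([a,\theta]\mid X)-\Pi_C([a,\theta]\mid X,Y)\big],\end{aligned}$$
with $\delta_a=0$ if $a=-\infty$ and $\delta_b=0$ if $b=\infty$. Each term takes the true parameter to be an endpoint. It measures how much observing $Y$ lowers the posterior probability of the part of $C$ beyond $\theta$.

**Theorem 2.1.** *Consider model (1) with arbitrary $p$, and let $c$ be a finite endpoint of $C$.*

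**(a)** *For all $\theta\in C$,*
$$R(\theta,\hat q_C)=R(c,\hat q_C)-\delta_a(\theta)-\delta_b(\theta). \tag{4}$$

**(b)** *If $C$ is bounded, then $R(a,\hat q_C)=R(b,\hat q_C)$. If $C$ is a half-line, then $R(c,\hat q_C)=R_0$.*

**Proof.** By reflection we may take $c=a$. From (3),
$$R(\theta,\hat q_C)=E\big[\log q(V)-\log m_C(U+\theta\mathbf 1,V+\theta)+\log m_C(U+\theta\mathbf 1)\big].$$
The integrand has an integrable negative part, because $E_\theta[\hat q_C(Y;X)/q_\theta(Y)]\le1$. Apply Lemma 2.1(c) to $D=X$ and to $D=(X,Y)$, and use $\Pi_C([a,\theta]\mid D)=1-\Pi_C([\theta,b]\mid D)$ in the terms under $E_a$. The integrands at $\theta$ and at $a$ then differ by an integrable variable with mean $-\delta_a(\theta)-\delta_b(\theta)$. This proves (4).

For bounded $C$ we have $\delta_a(b)=\delta_b(b)=0$, so the endpoint risks agree. For $C=[a,\infty)$, Lemma 2.1(b) shows that the logarithms of both posterior probabilities in (3) have mean $-1$ under $P_a$. Hence $R(a,\hat q_C)=R_0$. □

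By translation invariance, the endpoint risk depends only on the length $L=b-a$. We denote it by $\rho(L)$, so that $\rho(\infty)=R_0$.

**Remark 2.1.** Writing a risk difference as the integral of a derivative is in the spirit of Kubokawa (1994). The exchange of $c$ and $\tau$ in Lemma 2.1 is the symmetry of expected posteriors recorded by Hart and Rinott (2022, Proposition 3). For Gamma models, the half-line equality in (b) appears in L'Moudden et al. (2017, Theorem 3.1(b)).

## 3 Dominance results and minimaxity

### 3.1 Sufficiency of the three-point condition

We first pass from (T) to mixtures. A related statement for monotone likelihood ratio families is Proposition 2 of Hart and Rinott (2022).

**Lemma 3.1.** *Assume (T). Let $a<c$ be finite, and let $\nu$ and $\mu$ be probability measures on $(a,c)$ and $(c,\infty)$ respectively. Set $r_\nu=\int q_\tau\,\nu(d\tau)$, $r_\mu=\int q_\sigma\,\mu(d\sigma)$ and $\Lambda=r_\mu(Y)/r_\nu(Y)$. Then $E_a\Lambda\le1$, and*
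$$E_a\,h(\Lambda)<h(1)$$
*for every increasing, strictly concave $h:[0,\infty)\to\mathbb R$.*

**Proof.** Jensen's inequality gives $1/r_\nu\le\int q_\tau^{-1}\,\nu(d\tau)$. By Tonelli's theorem and (T),
$$E_a\Lambda\le\iint\left(\int\frac{q_a\,q_\sigma}{q_\tau}\right)\nu(d\tau)\,\mu(d\sigma)\le1 .$$
Thus $E_ah(\Lambda)\le h(E_a\Lambda)\le h(1)$, with equality throughout only if $\Lambda=1$ almost surely. It remains to exclude this case.

Take $a=0$. Let $Q$ be the cdf of $q$, and let $(y_0,y_1)=\{0<Q<1\}$. Then $q>0$ almost everywhere on $(y_0,y_1)$. Otherwise the set of $(y,s,t)$ with $s,t>0$ and $q(y)=0<q(y+s)q(y-t)$ would have positive measure, and some $B(s,t)$ would be infinite.

If $\Lambda=1$ almost surely, then $r_\mu=r_\nu>0$ almost everywhere on $(y_0,y_1)$. Fix $y$ in this interval and integrate over $(y_0,y)$:
$$0<\int Q(y-\tau)\,\nu(d\tau)=\int Q(y-\sigma)\,\mu(d\sigma)\le Q(y-c).$$
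Hence $y-c>y_0$. As $Q$ is strictly increasing on $(y_0,y_1)$, we get $Q(y-\tau)>Q(y-c)$ for all $\tau\in(0,c)$, which contradicts the display. □

**Theorem 3.1.** *Assume (T), and let $p\in\mathcal P$ and $C=[a,b]\ne\mathbb R$.*

**(a)** *The function $\rho$ is nondecreasing on $(0,\infty]$. It is strictly increasing if $p>0$ everywhere.*

**(b)** *For all $\theta\in C$,*
$$R(\theta,\hat q_C)\le\rho(b-a)\le R_0 .$$
*The first inequality is strict at interior points close enough to a finite endpoint, and at all interior points if $p>0$ everywhere.*

*In particular, $\hat q_C$ dominates $\hat q_0$ on $C$.*

**Proof.** Both parts rest on splitting a posterior in two. Let $a<c<e\le\infty$, with $a$ finite, and work under $P_a$ given $X=x$. Put $w=\Pi_{[a,e]}([c,e]\mid x)$. Lemma 2.1(a), applied to $[a,c]$, gives $w<1$ almost surely.

If $w>0$, let $\nu$ and $\mu$ be this posterior conditioned on $(a,c)$ and on $(c,e)$. With $\Lambda$ as in Lemma 3.1, we have almost surely
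$$\log\frac{\hat q_{[a,e]}(Y;x)}{\hat q_{[a,c]}(Y;x)}=\log(1-w+w\Lambda),\qquad \Pi_{[a,e]}([c,e]\mid x,Y)=\frac{w\Lambda}{1-w+w\Lambda}.$$
Both right-hand sides are increasing and strictly concave in $\Lambda$. Since $Y$ is independent of $X$, Lemma 3.1 yields
$$E_a\log\frac{\hat q_{[a,e]}(Y;x)}{\hat q_{[a,c]}(Y;x)}<0,\qquad E_a\,\Pi_{[a,e]}([c,e]\mid x,Y)<w. \tag{5}$$
If $w=0$, both relations hold with equality. If $p>0$ everywhere, then $w>0$ almost surely.

**(a)** By the first relation in (5), the loss of $\hat q_{[a,c]}(\cdot\,;x)$ at $\theta=a$ is at most that of $\hat q_{[a,e]}(\cdot\,;x)$. Averaging over $x$ gives $\rho(c-a)\le\rho(e-a)$. The case $e=\infty$ shows that these risks are finite, so the inequality is strict when $P_a(w>0)>0$.

**(b)** Let $a$ be finite and $\theta$ interior. The second relation in (5), with $c=\theta$ and $e=b$, gives $\delta_a(\theta)\ge0$, strictly when $P_a(w>0)>0$. Since $w\uparrow1$ as $\theta\downarrow a$, the inequality is strict near $a$. Reflection of $q$ interchanges the arguments of $B$ and so preserves (T). The same conclusions therefore hold for $\delta_b$ when $b$ is finite. Now apply (4) and part (a). □

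### 3.2 Necessity of the three-point condition

For the converse we choose $X$ so that the posterior concentrates near three given points. Fix $\ell>0$ and define the posterior odds
$$O_1=\frac{m_{[\ell,\infty)}(X)}{m_{[0,\ell]}(X)},\qquad O_2=\frac{m_{[\ell,\infty)}(X,Y)}{m_{[0,\ell]}(X,Y)} .$$
For $C=[0,\infty)$, Theorem 2.1 reads
$$R(\ell,\hat q_{[0,\infty)})=R_0+E_0\left[\frac{O_2}{1+O_2}-\frac{O_1}{1+O_1}\right]. \tag{6}$$
The next lemma will be used again in Section 5.

**Lemma 3.2.** *Let $0<d_1<\ell<d_2<d_1+\ell$ and $\Lambda=q_{d_2}(Y)/q_{d_1}(Y)$. Let $g$ be continuous and nondecreasing on $[0,\infty)$, with $g(v)\sim Kv^j$ as $v\downarrow0$ for some $K,j>0$. If $E_0\Lambda^j>1$, there is a mixture $p$ of three uniform densities on $\mathbb R$ for which $O_1$ is bounded under $P_0$ and*
$$E_0\,g(O_2)>E_0\,g(O_1).$$

**Proof.** Set $g(\infty)=\sup g$. Fatou's lemma gives $\liminf_{\kappa\downarrow0}E_0g(\kappa\Lambda)/g(\kappa)\ge E_0\Lambda^j>1$. Fix $\kappa>0$ with $E_0g(\kappa\Lambda)>g(\kappa)$.

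Let $d_0=0$ and $0<\varepsilon<\min(d_1,\ \ell-d_1,\ d_2-\ell,\ d_1+\ell-d_2)$. Take $U=-(d_J+\varepsilon S)$, where $S$ is uniform on $(0,1)$, and $J\in\{0,1,2\}$ is independent of $S$ with probabilities proportional to $(\varepsilon,1,\kappa)$. Under $P_0$, the posterior $\Pi_{\mathbb R}(\cdot\mid X)$ is the conditional law, given $(J,S)$, of
$$d_{J'}-d_J+\varepsilon(S'-S),$$
where $(J',S')$ is an independent copy of $(J,S)$.

If $J\ge1$, this variable is less than $\ell$, so $O_1=O_2=0$. If $J=0$, then
$$O_1=\frac{\kappa}{1+\varepsilon(1-S)}\le\kappa,\qquad O_2=\frac{\kappa A_2(S,Y)}{A_1(S,Y)+\varepsilon A_0(S,Y)},$$
where
$$A_0(u,y)=\int_u^1q\big(y-\varepsilon(v-u)\big)\,dv,\qquad A_i(u,y)=\int_0^1q\big(y-d_i-\varepsilon(v-u)\big)\,dv\quad(i=1,2).$$

As $\varepsilon\to0$, we have $\varepsilon A_0\to0$ and $A_i\to q_{d_i}$ in $L^1((0,1)\times\mathbb R)$, by continuity of translation. These limits hold almost everywhere along a sequence of values of $\varepsilon$. Along that sequence, $\liminf O_2\ge\kappa\Lambda$ almost surely given $J=0$; this is trivial where $\Lambda=0/0=0$. The law of $(S,Y)$ given $J=0$ does not depend on $\varepsilon$, so Fatou's lemma gives
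$$\liminf E_0[g(O_2)\mid J=0]\ge E_0g(\kappa\Lambda)>g(\kappa).$$
Since $g(O_1)\le g(\kappa)$, a small enough $\varepsilon$ in the sequence has the required property. □

**Theorem 3.2.** *If (T) fails, there exist $p\in\mathcal P$ and $\ell>0$ such that*
$$R(a+\ell,\hat q_{[a,b]})>R_0$$
*whenever $a$ is finite and $b-a$ is large enough, the case $b=\infty$ included.*

**Proof.** Take $a=0$ and suppose that $B(s,t)>1$. Put $d_1=s$ and $d_2=s+t$, and choose $\max(s,t)<\ell<s+t$. Then $E_0\Lambda=B(s,t)>1$. Apply Lemma 3.2 with $g(v)=v/(1+v)$ and $j=1$. The resulting $p$ has bounded support, so $p\in\mathcal P$, and (6) gives the claim for $b=\infty$.

Under $P_\ell$, the posterior $\Pi_{\mathbb R}(\cdot\mid X)$ puts no mass above $\ell+d_2+\varepsilon$. For larger $b$, we therefore have $\hat q_{[0,b]}=\hat q_{[0,\infty)}$ almost surely. □

### 3.3 Characterization and minimax predictive densities

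**Corollary 3.1.** *For model (1) under (2), the following are equivalent.*

**(i)** *$q$ satisfies (T).*

**(ii)** *For every $p\in\mathcal P$ and every interval $C\ne\mathbb R$, $\hat q_C$ dominates $\hat q_0$ on $C$.*

**(iii)** *The same holds for every $p\in\mathcal P$ and every bounded interval $C$.*

**(iv)** *For some (equivalently, every) half-line $C$, $\hat q_C$ is minimax on $C$ for every $p\in\mathcal P$.*

**Proof.** The equivalence of (i), (ii) and (iii) follows from Theorems 3.1 and 3.2. So does the equivalence with (iv), using reflection, once we know that the minimax risk on a half-line is $R_0$.

This last fact is due to Kubokawa et al. (2013), and we check it under our assumptions. The supremum risk of any predictive density on $[a,\infty)$ is at least the Bayes risk for the uniform prior on $[a,a+L]$, which equals
$$\int_0^1R\big(0,\hat q_{[-vL,(1-v)L]}\big)\,dv .$$
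For $0<v<1$, the density in this integral tends to $\hat q_0$ as $L\to\infty$. Fatou's lemma, applied to the nonnegative integrand $q\log(q/\hat q)-q+\hat q$, shows that the lower limit of the Bayes risks is at least $R_0$. □

Since $X$ may be a vector, the dominance extends to the prediction of a whole sample.

**Corollary 3.2.** *Let $X,Y_1,\dots,Y_k$ be independent, with $X$ as in (1) and $Y_i\sim q^{(i)}(\cdot-\theta)$, where each $q^{(i)}$ satisfies (T). Suppose that the MRE predictive density for $(Y_1,\dots,Y_k)$ has finite risk. Then it is dominated on any interval $C\ne\mathbb R$ by the Bayes predictive density for the uniform prior on $C$.*

**Proof.** Each of the two joint predictive densities is the product of its one-step predictive densities, so its risk is the sum of their nonnegative risks. Apply Theorem 3.1 to step $i$, with data $(X,Y_1,\dots,Y_{i-1})$. □

## 4 Models satisfying the three-point condition

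Condition (T) is unchanged by affine transformations of $V$. We verify it for two classes. The second consists of heavy-tailed families without monotone likelihood ratio.

**Theorem 4.1.** *Condition (T) holds in each of the following cases.*

**(a)** *The survival function $\bar Q$ or the cdf $Q$ of $V$ is log-concave. This includes every log-concave density $q$.*

**(b)** *$q(y)\propto(1+y^2)^{-k}e^{\eta\arctan y}$, with $k>1/2$ and $\eta\in\mathbb R$. This is the Pearson type IV family, and $\eta=0$ gives all Student laws up to scale.*

**Proof.** **(a)** By reflection, suppose that $\bar Q$ is log-concave. We may then take the failure rate $\lambda=q/\bar Q$ to be nondecreasing on $\{\bar Q>0\}$. On the half-line where $\bar Q(y+s)>0$, set
$$G(y)=\frac{\bar Q(y+s)\bar Q(y-t)}{\bar Q(y)},\qquad(\lambda_-,\lambda_0,\lambda_+)=\big(\lambda(y-t),\lambda(y),\lambda(y+s)\big).$$
Since $\lambda_-\le\lambda_0\le\lambda_+$, we have $(\lambda_+-\lambda_0)(\lambda_0-\lambda_-)\ge0$. Hence, almost everywhere,
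$$\frac{q(y+s)q(y-t)}{q(y)}=\frac{\lambda_+\lambda_-}{\lambda_0}\,G(y)\le(\lambda_++\lambda_--\lambda_0)\,G(y)=-G'(y).$$
The left-hand side vanishes almost everywhere off this half-line. Thus $B(s,t)\le G(-\infty)=1$.

**(b)** For $\operatorname{Im}w>0$, with $\arg w\in(0,\pi)$, let
$$N(w)=\big|w^{-2k+i\eta}\big|=|w|^{-2k}e^{-\eta\arg w}.$$
Then $q(y)=K\,N(y+i)$ for a constant $K$. Consider the Boole transformation
$$\varphi(w)=\frac{(w+s)(w-t)}{w}=w+s-t-\frac{st}{w},$$
which satisfies $\operatorname{Im}\varphi(w)>\operatorname{Im}w$. The number $\arg(w+s)+\arg(w-t)-\arg w$ lies between $\arg(w+s)$ and $\arg(w-t)$, so it equals $\arg\varphi(w)$. Therefore $N(w+s)N(w-t)/N(w)=N(\varphi(w))$. With $\psi(z)=\varphi(z+i)-i$, this gives
$$B(s,t)=K\int N\big(\psi(y)+i\big)\,dy .$$

The function $z\mapsto(z+i)^{-2k+i\eta}$ is bounded and holomorphic on the closed upper half-plane, so it is the Poisson integral of its boundary values. Since $\operatorname{Im}\psi(y)>0$, taking moduli yields
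$$K\,N\big(\psi(y)+i\big)\le\frac1\pi\int\operatorname{Im}\frac1{x-\psi(y)}\;q(x)\,dx. \tag{7}$$

For real $x$, the function $z\mapsto1/(x-\psi(z))$ is holomorphic on the closed upper half-plane and equals $-1/z+O(|z|^{-2})$ at infinity. Cauchy's theorem on large half-discs gives
$$\int\operatorname{Im}\frac1{x-\psi(y)}\,dy=\pi .$$
Integrating (7) in $y$ and using Tonelli's theorem, we obtain $B(s,t)\le\int q=1$. □

The last step is a subordination argument of the kind used for composition operators on Hardy spaces of a half-plane (see Elliott and Jury, 2012).

**Example 4.1.** *(Scale families)* For a positive variable with failure rate $\lambda$, part (a) applies to its logarithm whenever $y\lambda(y)$ is nondecreasing. This covers the Gamma, Weibull, lognormal, inverse Gaussian, Beta type II, Pareto and uniform$(0,\beta)$ scale families, with any known shape parameters. For $\mathrm{Ga}(\alpha_2,\cdot)$ densities with rates $r_1>r_2>r_3$, the integral in (T) equals
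$$\left(\frac{r_1r_3}{r_2(r_1+r_3-r_2)}\right)^{\alpha_2}<1 .$$

**Example 4.2.** *(Mixtures of two exponentials)* Let $Y/\beta$ be an equal mixture of exponentials with means $1$ and $M>1$. Take $(\beta_1,\beta_2,\beta_3)=(M^{-1/2},1,M^{1/2})$. On $[\sqrt M,2\sqrt M]$, the densities for $\beta_1$ and $\beta_3$ are at least $e^{-2}/(2\sqrt M)$, while the density for $\beta_2$ is at most $1/M$. The integral in (T) is thus at least $e^{-4}\sqrt M/4$, and (T) fails for large $M$.

**Example 4.3.** *(Contaminated normals)* Let $q=(1-\gamma)\phi_1+\gamma\phi_\sigma$, where $\phi_\sigma$ is the $N(0,\sigma^2)$ density and $0<\gamma<1$. Take $s=t=\sqrt\sigma$ and let $\sigma\to\infty$. Uniformly on $|y|\ge s/2$, we have $q(y)\sim\gamma\phi_\sigma(y)$.

Expand the numerator in $B(s,s)$. The two cross terms, integrated over $|y\mp s|\le s/2$, each contribute $1-\gamma+o(1)$. The term $\gamma^2\phi_\sigma(y+s)\phi_\sigma(y-s)=\gamma^2e^{-1/\sigma}\phi_\sigma^2(y)$, integrated over $|y|\ge s/2$, contributes $\gamma+o(1)$. Hence $\liminf B(s,s)\ge2-\gamma>1$. So (T) can fail for a scale mixture of normals, although it holds for every Student law.

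## 5 Nested truncations

L'Moudden et al. (2017, Theorem 3.1) also proved that, when both variables are Gamma, $\hat q_{[a,b]}$ dominates $\hat q_{[a,\infty)}$ and $\hat q_{(-\infty,b]}$ on $[a,b]$. Under (T), Theorem 3.1(a) preserves this comparison at the shared endpoint for every $p\in\mathcal P$. At the other endpoint it can be reversed.

**Theorem 5.1.** *Let $q>0$ almost everywhere, and let $[a,b]$ be bounded. There exists $p\in\mathcal P$ such that*
$$R(b,\hat q_{[a,b]})>R(b,\hat q_{[a,\infty)}).$$

**Proof.** Take $[a,b]=[0,\ell]$. By (3), $\hat q_{[0,\infty)}/\hat q_{[0,\ell]}=(1+O_2)/(1+O_1)$. When $O_1$ is bounded, Theorem 2.1(b) therefore gives
$$R(\ell,\hat q_{[0,\ell]})=R(0,\hat q_{[0,\ell]})=R_0+E_0\big[\log(1+O_2)-\log(1+O_1)\big].$$
Subtracting (6), we obtain
$$R(\ell,\hat q_{[0,\ell]})-R(\ell,\hat q_{[0,\infty)})=E_0\big[g(O_2)-g(O_1)\big],\qquad g(v)=\log(1+v)-\frac v{1+v}.$$
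The function $g$ is increasing, and $g(v)\sim v^2/2$ as $v\downarrow0$.

By Lemma 3.2, it remains to find admissible values $d_1,d_2$ with $E_0\Lambda^2>1$. Take $d_1=2\eta$ and $d_2=\ell+\eta$, with $0<\eta<\ell/2$. Along some sequence $\eta\downarrow0$, we have $q_{d_1}\to q_0$ and $q_{d_2}\to q_\ell$ almost everywhere. Fatou's lemma and the Cauchy-Schwarz inequality give
$$\liminf E_0\Lambda^2\ge\int q_\ell^2/q_0>1,$$
where the last inequality is strict because $q_\ell\ne q_0$. □

## 6 Illustrations and final comments

We return to the scale parametrization for the first two points.

- **The maximum risk in the Gamma model.** Let $X\sim\mathrm{Ga}(\alpha_1,\beta)$ and $Y\sim\mathrm{Ga}(\alpha_2,\beta)$, with $0<\beta_1\le\beta\le\beta_2<\infty$. By Theorems 2.1 and 3.1, the risk of $\hat q_C$ is maximal exactly at $\beta_1$ and $\beta_2$. By (3) and the sufficiency of $X+Y$, its maximum is
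$$R_0-\Phi(\alpha_1+\alpha_2)+\Phi(\alpha_1),\qquad\Phi(\alpha)=E\log\{F_\alpha(T)-F_\alpha(\beta_1T/\beta_2)\},$$
where $T\sim\mathrm{Ga}(\alpha,1)$ has cdf $F_\alpha$.

- **A Gamma law for $X$ does not ensure dominance.** Let $X=\beta G$ with $G$ standard exponential. Let $Y=\beta S_k$, where $S_k$ is an equal mixture of $\mathrm{Ga}(k,1/k)$ and $\mathrm{Ga}(k,100/k)$. Take $C=\{\beta\ge1\}$ and the true value $\beta=50$, and let $\Pi$ be the posterior for the prior $d\beta/\beta$. Then $\Pi(C\mid X)=1-e^{-X}$, so
$$-E\log\Pi(C\mid X)=\sum_{j\ge1}\frac1{j(1+50j)}<\frac{\pi^2}{300}<0.033 .$$
With $h(v)=ve^{-v}$ and $S_k'$ a copy of $S_k$,
$$\Pi(C\mid x,y)=\frac{E\big[h(xS_k'/y)\,\mathbb I(S_k'\le y)\big]}{E\,h(xS_k'/y)} .$$
When $S_k$ comes from the first component, $\Pi(C\mid X,Y)$ tends in probability to $(1+100e^{-99G})^{-1}$ as $k\to\infty$. Fatou's lemma gives
$$\liminf_{k\to\infty}\big\{-E\log\Pi(C\mid X,Y)\big\}\ge\tfrac12E(\log100-99G)^+\ge\frac{(\log100)^2}{396}\,100^{-1/99}>0.05 .$$
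By (3), truncation raises the risk at $\beta=50$ by more than $0.017$ for all large $k$.

- **Evidence for a true hypothesis.** By (3), the gain $R_0-R(\theta,\hat q_C)$ is the expected change in $\log\Pi_{\mathbb R}(C\mid\cdot)$ on observing $Y$. A further observation is known to favour a true hypothesis on average when $\theta$ is drawn from the prior conditioned on that hypothesis (Francetich and Kreps, 2014; Hart and Rinott, 2022). Corollary 3.1 identifies the observations for which the logarithmic version holds at each fixed $\theta$ in each interval, for all earlier data with $p\in\mathcal P$.

The Gamma dominance theorem thus combines two facts of different kinds. The improvement on the MRE predictive density follows from the law of $Y$ alone, through (T), while the improvement on one-sided truncations also depends on the law of $X$. Our characterization concerns all intervals and all laws of $X$ at once. For a single given $p$ and $C$ we do not claim that (T) is necessary, but the representation (4) still applies.
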